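\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MCE}{\mathit{MCE}}
\newcommand{\ECE}{\mathit{ECE}}
\newcommand{\AUC}{\mathit{AUC}}
\newcommand{\Loss}{\mathit{AUC\_Loss}}
\DeclareMathOperator{\sgn}{sgn}

\title{Binary Classifier Calibration: Short proofs for histogram binning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Decisions based on predicted probabilities are only as good as the calibration of those probabilities. Histogram binning calibrates a given classifier by sorting $N$ labeled scores into $B$ bins of equal frequency and reporting the fraction of positives in each bin. Pakdaman Naeini, Cooper and Hauskrecht justified this method by a result in three parts. The maximum calibration error is at most $\sqrt{2B\log(2B/\delta)/N}$ with probability $1-\delta$, the expected calibration error is $O(\sqrt{B/N})$, and on large samples the area under the ROC curve drops by at most $O(1/B)$.

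In this paper, we give short and complete proofs of all three parts, for every data distribution and with one sample used both to place the bins and to fill them. The calibration bounds follow from a direct reduction to fixed bins, which replaces the order-statistics machinery of the known rigorous proof. The discrimination bound follows from an inequality between signs, and it comes with an explicit finite-sample remainder. The only result we quote is Hoeffding's inequality for coin tosses.

\section{Introduction}

A classifier may rank instances well and still report misleading probabilities. It is called calibrated if, among the instances to which it assigns a given probability, the fraction of positives is close to that probability. Calibration matters whenever a prediction is weighed against a cost, as in choosing a treatment or pricing a risk. It is not enough by itself, however. A classifier that always reports the base rate is calibrated and discriminates nothing.

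One can aim for calibration while training a model, or one can correct the scores afterwards. The standard parametric correction is Platt's sigmoid \cite{platt}. The standard non-parametric ones are isotonic regression \cite{ze02} and histogram binning \cite{ze01}. The main result of Pakdaman Naeini, Cooper and Hauskrecht \cite{nch} is that histogram binning achieves calibration at little cost in discrimination. It is stated as three theorems, on the \emph{maximum calibration error} (MCE), the \emph{expected calibration error} (ECE) and the \emph{area under the ROC curve} (AUC). Our objective is a simpler proof of this result.

The difficulty in the MCE and ECE bounds is that the bins depend on the sample. The argument of \cite{nch} applies Hoeffding's inequality to each bin without addressing this dependence. Later analyses of binning avoided it by splitting the sample \cite{klm,gpr}. Gupta and Ramdas \cite{gr} then gave a rigorous proof for the unsplit method, and theirs is the closest earlier work; see also \cite{ssh}. They reduce to absolutely continuous scores and prove two lemmas on conditional densities, which express the Markov property of order statistics. From these they deduce that the labels inside a bin are conditionally independent. Chaudhuri and Dasgupta \cite{cd} use a similar independence property for nearest neighbors.

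We need the same property, but we obtain it with no density and no calculation. We guess which instances are the cut points and treat them as a held-out set. Whether the guess is right can be read from information on which the split-sample analysis of \cite{gpr} conditions anyway, so that analysis applies unchanged. Running over all guesses is familiar from sample compression \cite{fw}. Here it costs no union bound, because exactly one guess is right.

The AUC bound has the longest proof in \cite{nch}. That proof separates pairs of instances in different bins from pairs in the same bin, and we keep this division. It then assumes that the bin estimates are distinct, applies Bayes' rule to both parts, distinguishes cases by the order of the estimates, replaces true frequencies by estimated ones in an approximate step, and ends with Chebyshev's sum inequality. We need none of these steps. Our bound has two terms, and each has a precedent. The term $1/(2B)$ is in \cite{nch}, and also in the work of Cormode and Markov \cite{cm} on estimating AUC from a histogram. The other term is the plug-in bound on ranking regret, which Agarwal \cite{agarwal} derives from \cite{clv,cr}. We prove the combined bound directly.

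Section \ref{sec:notation} fixes the setting and the two calibration measures. Section \ref{sec:theorems} states the three theorems and proves the first, and Section \ref{sec:conclusion} concludes. Appendix A contains the full proofs of the other two.

\section{Notations and Assumptions}
\label{sec:notation}

A fixed classifier $\phi$ gives an instance $x$ the score $y=\phi(x)\in[0,1]$, and the class of the instance is $z\in\{0,1\}$. The calibration set $(y_1,z_1),\dots,(y_N,z_N)$ and the test instances $(y,z)$ and $(y',z')$ are i.i.d.\ from an arbitrary distribution. We write $\PP_*$ and $\EE_*$ when the calibration set is held fixed, and $\PP$ and $\EE$ when it is random as well. Logarithms are natural.

Bins of equal frequency require a rule for tied scores. As usual (compare \cite{cd,gr}), we give every calibration or test instance an independent uniform number, and we order equal scores by these numbers. Comparisons, signs and intervals of scores all refer to this order, in which there are almost surely no ties. If $y$ has no atoms, the rule has no effect. We also use the following notation:
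\begin{itemize}
\item $B$ is the number of bins, where $1\le B\le N$.
\item $N_1,\dots,N_B\in\{\lfloor N/B\rfloor,\lceil N/B\rceil\}$ are fixed sizes with sum $N$. The sorted scores are divided into consecutive groups of these sizes.
\item $t_k$, for $1\le k<B$, is the largest score in group $k$ and is called a \emph{cut point}. We put $t_0=-\infty$ and $t_B=\infty$.
\item $B_k=(t_{k-1},t_k]$ is the $k$th bin, as in \cite{ssh}.
\item $\hat\theta_k$ is the fraction of positives among the $N_k$ calibration instances in $B_k$.
\item $\hat y$ is the calibrated prediction, so $\hat y=\hat\theta_k$ when $y\in B_k$.
\item $\eta_k=\PP_*\{y\in B_k\}$ is the mass of the bin, which is almost surely positive, and $\eta_{\max}=\max_k\eta_k$.
\item $\theta_k=\PP_*\{z=1\mid y\in B_k\}$ is the true fraction of positives in the bin.
\item $\Delta=\sum_k\eta_k|\hat\theta_k-\theta_k|$ is the average estimation error.
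\item $p=\PP\{z=1\}$ and $q=1-p$ are the class probabilities.
\end{itemize}

If $\xi_1,\dots,\xi_r$ are independent Bernoulli$(\theta)$ variables and $T=r^{-1/2}\sum_i(\xi_i-\theta)$, then
\begin{equation}
\label{eq:coins}
\EE\,T^2=\theta(1-\theta)\le\tfrac14,
\qquad
\PP\{|T|>t\}\le 2e^{-2t^2}\quad(t>0).
\end{equation}
The second statement is Hoeffding's inequality \cite{hoeffding}. For $r=0$ we put $T=0$, and both upper bounds still hold.

\subsection{Calibration Measures}

Calibration is measured on a partition $\tilde B_1,\tilde B_2,\dots$ of the possible predictions. Ten cells are used in \cite{nch}, but any finite partition will do, even one that depends on the calibration set. As in the proofs of \cite{nch}, the measures refer to the true distribution of a test instance. For each cell with $P(j)=\PP_*\{\hat y\in\tilde B_j\}>0$, let $o_j=\EE_*[z\mid\hat y\in\tilde B_j]$ and $e_j=\EE_*[\hat y\mid\hat y\in\tilde B_j]$. Then
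\[
\ECE=\sum_jP(j)\,|o_j-e_j|,\qquad \MCE=\max_j|o_j-e_j|.
\]
The difference $o_j-e_j$ is the average of $\theta_k-\hat\theta_k$, with weights $\eta_k/P(j)$, over the $k$ for which $\hat\theta_k\in\tilde B_j$. As in \cite{nch}, the triangle inequality therefore gives
\begin{equation}
\label{eq:reduce}
\MCE\le\max_k|\hat\theta_k-\theta_k|,\qquad \ECE\le\Delta .
\end{equation}

\section{Calibration Theorems}
\label{sec:theorems}

We take the three guarantees in the order of \cite{nch}. The first is the MCE bound, with its original constant.

\begin{theorem}
\label{th:mce}
For every $0<\delta<1$, histogram binning satisfies
$\MCE\le\sqrt{\frac{2B\log(2B/\delta)}{N}}$ with probability at least $1-\delta$.
\end{theorem}

The dependence of the bins on the sample is handled entirely by the next lemma. Let $C$ be the set of indices of the $B-1$ cut points. Let $\G$ be the $\sigma$-field generated by $C$, the scores $y_i$ for $i\in C$, and the bin number of every calibration instance. It determines the bins, and hence all $\eta_k$ and $\theta_k$.

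\begin{lemma}
\label{lem:coins}
Given $\G$, the labels $z_i$ with $i\notin C$ are independent, and $z_i$ is Bernoulli$(\theta_k)$ when $y_i\in B_k$.
\end{lemma}

\begin{proof}
Fix any set $c$ of $B-1$ indices, and cut the line into $B$ right-closed intervals at the scores $y_i$, $i\in c$. Let $\G_c$ record these scores and the interval into which each of the other scores falls. The instances outside $c$ are i.i.d.\ and independent of the cuts. So, given $\G_c$, their labels are independent, and each has the law of $z$ given that $y$ lies in the corresponding interval.

Now $C=c$ holds exactly when the intervals contain $N_1,\dots,N_B$ scores. This event belongs to $\G_c$, so imposing it does not change the conditional law of the labels. On this event the intervals are the bins, and $\G$ carries the same information as $\G_c$. The finitely many events $\{C=c\}$ partition the sample space, which proves the lemma.
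\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mce}]
Let $r_k\in\{N_k-1,N_k\}$ be the number of indices $i\notin C$ with $y_i\in B_k$, and let $T_k=r_k^{-1/2}\sum_i(z_i-\theta_k)$, summed over these indices. By Lemma \ref{lem:coins}, $T_k$ satisfies the bounds \eqref{eq:coins} conditionally on $\G$. The quantity
\[
(N_k+1)(\hat\theta_k-\theta_k)=(\hat\theta_k-\theta_k)+\sum_{i:\,y_i\in B_k}(z_i-\theta_k)
\]
consists of $\sqrt{r_k}\,T_k$ and $d=N_k+1-r_k\le2$ further terms, each in $[-1,1]$. By the Cauchy--Schwarz inequality its square is at most $(d+r_k)(d+T_k^2)$. Since $d+r_k=N_k+1>N/B$, we obtain
\begin{equation}
\label{eq:main}
(\hat\theta_k-\theta_k)^2\le(2+T_k^2)\,\frac BN .
\end{equation}

Put $L=\log(2B/\delta)$. By \eqref{eq:coins} and a union bound, $T_k^2\le L/2$ holds for all $k$ with probability at least $1-2Be^{-L}=1-\delta$. Suppose that it does. If $B\ge2$, then $L>\log4>4/3$, so \eqref{eq:reduce} and \eqref{eq:main} give
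\[
\MCE^2\le(2+L/2)\,B/N\le 2LB/N .
\]
If $B=1$, there is no cut point and $\MCE^2\le T_1^2/N\le L/(2N)$.
\end{proof}

\begin{corollary}
For $B\ge2$, the MCE of histogram binning is $O\big(\sqrt{B\log B/N}\big)$ in probability.
\end{corollary}

Nothing is lost in comparison with \cite{gr}. On the same event, the inequality $N_k|\hat\theta_k-\theta_k|\le1+\sqrt{r_k}\,|T_k|$ gives $|\hat\theta_k-\theta_k|\le\sqrt{L/(2N_k)}+1/N_k$, which has the sharper leading constant found there.

The second theorem removes the logarithm when the error is averaged.

\begin{theorem}
\label{th:ece}
Histogram binning satisfies $\EE[\ECE]\le\EE\,\Delta\le\frac32\sqrt{B/N}$.
\end{theorem}

The proof, in Appendix \ref{app:ece}, takes the expectation of \eqref{eq:main}. We turn to discrimination, and from now on we assume $0<p<1$ so that AUC is defined.

\begin{definition}[$\Loss$]
If a score takes the values $s$ and $s'$ on the two test instances, then
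\[
\AUC(s)=\PP_*\{s>s'\mid z=1,z'=0\}+\tfrac12\,\PP_*\{s=s'\mid z=1,z'=0\}.
\]
The loss caused by binning is $\Loss=\AUC(y)-\AUC(\hat y)$.
\end{definition}

A tie counts one half, so breaking ties at random leaves $\AUC(y)$ unchanged.

\begin{theorem}
\label{th:auc}
Histogram binning satisfies
\[
\Loss\le\frac1{2B}+R,\qquad\text{where } R\ge0 \text{ and }\ \EE\,R\le\frac2{pq}\sqrt{\frac BN}.
\]
In particular, for every distribution and every fixed $B$, we have $\Loss\le\frac1{2B}+o(1)$ in probability as $N\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:auc}. The last sentence of the theorem is the $O(1/B)$ bound of \cite{nch}, with the same constant. The closing remark of that paper specifies that the bound concerns large samples, and the remark in our appendix shows that this restriction is necessary.

The explicit remainder also lets $B$ grow with $N$. For the choice $B\simeq N^{1/3}$ recommended in \cite{nch}, the quantity $\sqrt{B/N}$ has order $1/B$. For fixed $p$, the expectations of ECE and of $\Loss$ are then both at most $O(1/B)=O(N^{-1/3})$.

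\section{Conclusion}
\label{sec:conclusion}

We proved the three guarantees of \cite{nch} for histogram binning from two observations. First, the identity of the cut points can be verified from bin counts, so bins learned from the sample can be analyzed like fixed ones. Second, the AUC loss is linear in the label difference $z-z'$, and it becomes nonpositive when that difference is replaced by $\hat y-\hat y'$. The proofs need no density, no sample splitting, no divisibility of $N$ by $B$, and no assumption that the bin estimates are distinct.

The first observation makes little use of the order of the real line. One direction for future work is to apply it to multi-class calibration, with cells formed by repeated median splits of a vector of scores.

\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{lemma}{0}

This appendix proves Theorems \ref{th:ece} and \ref{th:auc}, with the notation of Sections \ref{sec:notation} and \ref{sec:theorems}.

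\subsection{ECE Bound Proof}
\label{app:ece}

By \eqref{eq:main} and $\EE[T_k^2\mid\G]\le\frac14$, we have $\EE[(\hat\theta_k-\theta_k)^2\mid\G]\le\frac{9B}{4N}$. The weights $\eta_k$ are determined by $\G$ and sum to one, so Jensen's inequality gives
\[
\EE[\Delta\mid\G]=\sum_k\eta_k\,\EE\big[\,|\hat\theta_k-\theta_k|\ \big|\ \G\big]\le\frac32\sqrt{\frac BN}.
\]
Taking expectations and using \eqref{eq:reduce} proves Theorem \ref{th:ece}. \qed

\subsection{AUC Bound Proof}
\label{app:auc}

The main step is deterministic. It holds for any interval bins and any values $\hat\theta_k$.

\begin{lemma}
\label{lem:auc}
$\displaystyle \Loss\le\frac{\eta_{\max}}2+\frac{\Delta}{pq}$.
\end{lemma}

\begin{proof}
By symmetry between the two test instances, $\EE_*[(z-z')\sgn(s-s')]=4pq\,(\AUC(s)-\frac12)$, where $\sgn0=0$. Therefore
\[
4pq\cdot\Loss=\EE_*[(z-z')D],\qquad D=\sgn(y-y')-\sgn(\hat y-\hat y').
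\]
We split this expectation into two parts.

\emph{Different bins.} Here $D$ depends only on the two bins, so we may replace $z$ and $z'$ by the true fractions $\theta$ and $\theta'$ of those bins. We always have
\[
(\hat y-\hat y')D=(\hat y-\hat y')\sgn(y-y')-|\hat y-\hat y'|\le0 .
\]
Subtracting this nonpositive quantity and using $|D|\le2$ gives
\[
(\theta-\theta')D\le\big((\theta-\hat y)-(\theta'-\hat y')\big)D\le2|\theta-\hat y|+2|\theta'-\hat y'|.
\]
Since $\EE_*|\theta-\hat y|=\Delta$, this part contributes at most $4\Delta$.

\emph{Same bin.} Here $\hat y=\hat y'$, so $|D|\le1$, and this part contributes at most
\[
\PP_*\{z\ne z',\ \text{same bin}\}=2\sum_k\eta_k^2\,\theta_k(1-\theta_k)\le2\eta_{\max}\,pq .
\]
The last step uses $\sum_k\eta_k\theta_k=p$ and $\sum_k\eta_k\theta_k^2\ge p^2$. Adding the two parts and dividing by $4pq$ proves the lemma.
\end{proof}

It remains to show that $\eta_{\max}$ is close to $1/B$, which takes a standard exchangeability argument. The number $\EE\sum_k\eta_k^2$ is the probability that $y$ and $y'$ share a bin. Given the relative order of $y_1,\dots,y_N,y$, the score $y'$ is equally likely to fall into each of the $N+2$ gaps that these points leave. The bin of $y$ contains at most $\lceil N/B\rceil+1$ of the points, and they are consecutive. To share that bin, $y'$ must fall into one of the at most $\lceil N/B\rceil+2$ gaps next to them. Hence
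\[
\EE\Big(\eta_{\max}-\frac1B\Big)^2\le\EE\sum_k\Big(\eta_k-\frac1B\Big)^2
=\EE\sum_k\eta_k^2-\frac1B\le\frac{\lceil N/B\rceil+2}{N+2}-\frac1B\le\frac3N .
\]
Let $R=\frac12(\eta_{\max}-\frac1B)+\frac{\Delta}{pq}$, which is nonnegative. Lemma \ref{lem:auc} says that $\Loss\le\frac1{2B}+R$. By the last display, Theorem \ref{th:ece} and $pq\le\frac14$,
\[
\EE\,R\le\frac12\sqrt{\frac3N}+\frac3{2pq}\sqrt{\frac BN}\le\frac2{pq}\sqrt{\frac BN}.
\]
The last sentence of Theorem \ref{th:auc} follows by Markov's inequality. \qed

\begin{remark}
Both terms in Theorem \ref{th:auc} are needed. Let $y$ be uniform on $[0,1]$.

First let $z=1$ exactly when the fractional part of $By$ exceeds $\frac12$, so that $\AUC(y)=\frac12+\frac1{2B}$. As $N\to\infty$, the cut points tend to the points $k/B$ and every $\theta_k$ tends to $\frac12$. Hence $\AUC(\hat y)\to\frac12$, and the term $\frac1{2B}$ is attained in the limit.

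Next let $z=1$ exactly when $y>1-p$. With probability $(1-p)^N$ the calibration set has no positive instance, and then $\Loss=\frac12$. For any given $N$, this probability tends to one as $p\to0$. So at a finite sample size no bound of order $1/B$ holds uniformly over all distributions.
\end{remark}

\begin{thebibliography}{99}

\bibitem{agarwal}
S.~Agarwal, \emph{Surrogate regret bounds for bipartite ranking via strongly proper losses}, J. Mach. Learn. Res. \textbf{15} (2014). arXiv:1207.0268.

\bibitem{cd}
K.~Chaudhuri and S.~Dasgupta, \emph{Rates of convergence for nearest neighbor classification}, NIPS, 2014. arXiv:1407.0067.

\bibitem{clv}
S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis, \emph{Ranking and empirical minimization of U-statistics}, Ann. Statist. \textbf{36} (2008), 844--874.

\bibitem{cr}
S.~Cl\'emen\c{c}on and S.~Robbiano, \emph{Minimax learning rates for bipartite ranking and plug-in rules}, ICML, 2011.

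\bibitem{cm}
G.~Cormode and I.~Markov, \emph{Federated calibration and evaluation of binary classifiers}, 2022. arXiv:2210.12526.

\bibitem{fw}
S.~Floyd and M.~Warmuth, \emph{Sample compression, learnability, and the Vapnik--Chervonenkis dimension}, Machine Learning \textbf{21} (1995), 269--304.

\bibitem{gpr}
C.~Gupta, A.~Podkopaev and A.~Ramdas, \emph{Distribution-free binary classification: prediction sets, confidence intervals and calibration}, NeurIPS, 2020. arXiv:2006.10564.

\bibitem{gr}
C.~Gupta and A.~Ramdas, \emph{Distribution-free calibration guarantees for histogram binning without sample splitting}, ICML, 2021, PMLR \textbf{139}, 3942--3952. arXiv:2105.04656.

\bibitem{hoeffding}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{klm}
A.~Kumar, P.~Liang and T.~Ma, \emph{Verified uncertainty calibration}, NeurIPS, 2019. arXiv:1909.10155.

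\bibitem{nch}
M.~Pakdaman Naeini, G.~F. Cooper and M.~Hauskrecht, \emph{Binary classifier calibration: non-parametric approach}, 2014. arXiv:1401.3390.

\bibitem{platt}
J.~Platt, \emph{Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods}, Advances in Large Margin Classifiers, 1999.

\bibitem{ssh}
Z.~Sun, D.~Song and A.~Hero, \emph{Minimum-risk recalibration of classifiers}, 2023. arXiv:2305.10886.

\bibitem{ze01}
B.~Zadrozny and C.~Elkan, \emph{Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers}, ICML, 2001.

\bibitem{ze02}
B.~Zadrozny and C.~Elkan, \emph{Transforming classifier scores into accurate multiclass probability estimates}, KDD, 2002.

\end{thebibliography}

\end{document}
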